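# Boosting Nearest Neighbors: an Elementary Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm UNN leverages the votes of nearest neighbors by minimizing a convex surrogate risk. D'Ambrosio, Nock, Bel Haj Ali, Nielsen and Barlaud gave its convergence rate for all strongly smooth losses, using convex duality. This paper makes three contributions. First, we prove their rate, with the same constant, from one-variable calculus: the gain of an iteration is an area, and this area contains a triangle. Second, we settle an ambiguity in their Weak Learning Assumption. Their proof applies it to the unnormalized weights of UNN, and so does ours. If it is applied to normalized weights, the printed bound is false, and we derive a corrected one. Third, we show that the constant is optimal.

## 1 Introduction

A boosting algorithm turns a small advantage over random guessing, available at each iteration, into a steady decrease of a risk. UNN [8] does this for nearest neighbor rules. Its weak classifiers are the training examples, and each iteration adjusts the vote of one of them. A convergence rate for the exponential loss appears in [8]. The main result of D'Ambrosio et al. [1, Theorem 3] gives a rate for every strongly smooth, strictly convex loss.

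The proof in [1] works with the Legendre conjugate of the loss. It imports the duality between strong smoothness and strong convexity, and an identity expressing the decrease of the risk as a sum of Bregman divergences between weights. It combines them with the Cauchy–Schwarz inequality and a lemma whose proof is omitted. Later work treats other algorithms: a Newton–Raphson variant of UNN [7], and a booster for proper losses whose models include nearest neighbors [3]. We know of no shorter published proof of the theorem itself.

Our starting point is the view of boosting as a descent method, developed by Mason et al. [4]. Grubb and Bagnell [2] and Telgarsky [9] obtain rates from it for broad classes of losses. The one-dimensional estimate we use is a form of the classical guarantee for line search on a smooth function [5, Section 1.2.3]. We prove it in place and claim no novelty for it.

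We make three contributions. First, we show that this estimate alone gives the theorem of [1], so that all the ingredients listed above can be dropped. Second, we show that the normalization of the weights matters to the statement, and we give a correct bound under each convention. Third, we exhibit samples on which the bound is attained.

Section 2 gives definitions. Section 3 presents the algorithm, the theorem and its proof, followed by the version for normalized weights. Section 4 works out examples, and Section 5 concludes.

## 2 Definitions

### 2.1 Examples and neighbors

The setting is that of [1]. The sample is $\mathcal S=\{(\boldsymbol x_i,\boldsymbol y_i): i=1,\dots,m\}$, with $\boldsymbol y_i\in\{-1,1\}^C$. We write $j\sim_k\boldsymbol x$ when example $j$ is one of the $k$ nearest neighbors of $\boldsymbol x$, and $j\sim_k i$ for $j\sim_k\boldsymbol x_i$. Let
$$n_*\doteq\max_j|\{i:j\sim_k i\}| .$$
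A *leveraged $k$-NN rule* $\mathcal H=(h_1,\dots,h_C)$ has the form $h_c(\boldsymbol x)=\sum_{j\sim_k\boldsymbol x}\alpha_{jc}y_{jc}$, with real coefficients $\alpha_{jc}$.

### 2.2 Losses and risks

**Definition 1.** A *strictly convex loss* is a nonnegative, strictly convex function $\psi$ on an interval symmetric around $0$, differentiable in the interior, with $\psi'(0)<0$.

The surrogate risk of class $c$ and the total surrogate risk are
$$\varepsilon^\psi_{\mathcal S}(h_c,c)\doteq\frac1m\sum_{i=1}^m\psi\big(y_{ic}h_c(\boldsymbol x_i)\big),\qquad \varepsilon^\psi_{\mathcal S}(\mathcal H)\doteq\frac1C\sum_{c=1}^C\varepsilon^\psi_{\mathcal S}(h_c,c).$$

**Definition 2.** The loss $\psi$ is *$\omega$ strongly smooth* if, for all $u,v$ in the interior of its domain,
$$\psi(v)-\psi(u)-(v-u)\psi'(u)\le\frac\omega2(v-u)^2. \tag{1}$$

Adding (1) to its copy with $u$ and $v$ exchanged gives $(v-u)(\psi'(v)-\psi'(u))\le\omega(v-u)^2$. Since $\psi'$ is increasing, it is therefore $\omega$-Lipschitz.

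## 3 Boosting leveraged nearest neighbors

### 3.1 The algorithm and the weak learning assumption

UNN calls an oracle WIC, the weak index chooser, to select the example to leverage.

> **Algorithm 1: UNN** [1,8]. For each class $c$, start from $\alpha_{jc}=0$ for all $j$ and $w_i=-\psi'(0)$ for all $i$. Repeat $T$ times:
>
> **[I.0]** Let $j\leftarrow\mathrm{WIC}(\mathcal S,\boldsymbol w)$. Put $r_i\doteq y_{ic}y_{jc}$ if $j\sim_k i$, and $r_i\doteq0$ otherwise.
>
> **[I.1]** Let $\delta_j$ solve $\sum_i r_i\,\psi'\big(\delta_jr_i+(\psi')^{-1}(-w_i)\big)=0$.
>
> **[I.2]** For all $i$, let $w_i\leftarrow-\psi'\big(\delta_jr_i+(\psi')^{-1}(-w_i)\big)$.
>
> **[I.3]** Let $\alpha_{jc}\leftarrow\alpha_{jc}+\delta_j$.

As in [1], statements about UNN presuppose that it can be run, that is, that the equation in [I.1] has a solution.

At a given iteration, let $W^+$ and $W^-$ be the sums of the $w_i$ over $r_i=1$ and over $r_i=-1$, before the update. The Weak Learning Assumption, with parameters $\vartheta,\varrho>0$, asks for coverage and for an advantage over guessing:

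$$\textbf{WLA:}\qquad \text{(i)}\ \ W^++W^-\ge\varrho,\qquad\quad\text{(ii)}\ \ \left|\frac{W^-}{W^++W^-}-\frac12\right|\ge\vartheta .$$

In [1], the left side of (i) is written $\mathbf{Pr}_{\boldsymbol w}[j\sim_k i]$ and $\boldsymbol w$ is called a distribution, although the weights that UNN passes to WIC need not sum to one. The proof there uses (i) as displayed above: its Lemma 1 asserts $|W^+-W^-|\ge2\vartheta\varrho$ for these unnormalized weights. Section 3.3 treats the other reading.

### 3.2 The convergence rate

**Theorem 1.** *Let $\psi$ be an $\omega$ strongly smooth, strictly convex loss, and let $\tau\le\psi(0)$. Suppose that, for each class $c$, the WLA holds at every iteration that starts with $\varepsilon^\psi_{\mathcal S}(h_c,c)>\tau$. Then the output of UNN satisfies $\varepsilon^\psi_{\mathcal S}(\mathcal H)\le\tau$ whenever*
$$T\ \ge\ T_0\doteq\frac{(\psi(0)-\tau)\,\omega\, m\, n_*}{2\vartheta^2\varrho^2}. \tag{2}$$

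This contains Theorem 3 of [1], which assumes the WLA at all iterations and takes $\tau$ between the optimal risk and $\psi(0)$.

**Proof.** Fix a class $c$ and let $e_i\doteq y_{ic}h_c(\boldsymbol x_i)$. We always have $w_i=-\psi'(e_i)$: this holds initially, and it is preserved because [I.3] turns $e_i$ into $e_i+\delta_jr_i$ while [I.2] turns $w_i$ into $-\psi'(e_i+\delta_jr_i)$.

An iteration takes the risk of class $c$ from $F(0)/m$ to $F(\delta_j)/m$, where
$$F(\delta)\doteq\sum_i\psi(e_i+\delta r_i).$$
The function $F$ is convex, and [I.1] says that $F'(\delta_j)=0$. So the risk does not increase, and $F(0)-F(\delta_j)$ is the area under $|F'|$ between $0$ and $\delta_j$.

Under the WLA, this curve starts at height
$$|F'(0)|=|W^+-W^-|\ \ge\ g\doteq2\vartheta\varrho ,$$
as one sees by multiplying (i) and (ii). It is Lipschitz with constant $L\doteq\omega n_*$, because $F'(\delta)=\sum_ir_i\psi'(e_i+\delta r_i)$ has at most $n_*$ nonzero terms, each $\omega$-Lipschitz. Thus $|F'(\delta)|\ge g-L|\delta|$ between $0$ and $\delta_j$, and in particular $|\delta_j|\ge g/L$. The area therefore contains a triangle of height $g$ and base $g/L$:
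$$F(0)-F(\delta_j)\ \ge\ \frac{g^2}{2L}=\frac{2\vartheta^2\varrho^2}{\omega n_*}. \tag{3}$$

If the risk of class $c$ exceeded $\tau$ after $T\ge T_0$ iterations, then all of them would have started above $\tau$. By (3), the risk would be at most $\psi(0)-2T\vartheta^2\varrho^2/(\omega mn_*)\le\tau$, a contradiction. Averaging over the classes finishes the proof. $\square$

The proof evaluates $\psi$ only along the segment that the algorithm travels. Unlike the usual argument, which minimizes a quadratic upper bound as in [2], it has no trial point whose membership in the domain of $\psi$ must be checked. It also makes no use of the sign of the weights, which may be negative for the squared loss.

### 3.3 Normalized weights

The *normalized WLA* keeps (ii) and replaces (i) by the coverage condition of [8]:
$$\text{(i}'\text{)}\quad W^++W^-\ge\varrho\,\|\boldsymbol w\|_1 .$$
For nonnegative weights, this is the WLA for the distribution $\boldsymbol w/\|\boldsymbol w\|_1$.

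Under this assumption the bound needs a scale factor. Indeed, multiplying $\psi$ and $\tau$ by $\lambda>0$ changes neither the steps of UNN nor its normalized weights, yet it multiplies $T_0$ by $\lambda^2$. The missing factor is the size of the weights, which also enters the rates of [3,6]. Define
$$Z_\tau\doteq\inf\Big\{\sum_{i=1}^m|\psi'(e_i)|\ :\ \frac1m\sum_{i=1}^m\psi(e_i)>\tau\Big\},$$
where the $e_i$ range over the interior of the domain.

**Corollary 1.** *Let $\inf\psi<\tau\le\psi(0)$, and replace the WLA by the normalized WLA in Theorem 1. Then $Z_\tau>0$, and $\varepsilon^\psi_{\mathcal S}(\mathcal H)\le\tau$ whenever $T\ge T_0/Z_\tau^2$. In particular, the bound (2) holds unchanged when $Z_\tau\ge1$.*

**Proof.** Fix an interior point $b$ with $\psi(b)<\tau$. If the average of the $\psi(e_i)$ exceeds $\tau$, then some $\psi(e_i)$ does, so $\psi(u)=\tau$ for some $u$ between $b$ and that $e_i$. Convexity gives $|\psi'(e_i)|\ge(\tau-\psi(b))/|u-b|$. There are at most two solutions of $\psi(u)=\tau$, so $Z_\tau>0$.

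At an iteration that starts above $\tau$, we have $\|\boldsymbol w\|_1\ge Z_\tau$. Hence (i′) implies (i) with $\varrho Z_\tau$ in place of $\varrho$, and Theorem 1 applies. $\square$

Table 1 bounds $Z_\tau$ for the four balanced losses of [1].

| Loss | $\psi(x)$ | $\lvert\psi'\rvert=f(\psi)$ | $Z_\tau$ is at least |
|---|---|---|---|
| squared | $(1-x)^2$ | $2\sqrt\psi$ | $2\sqrt{m\tau}$ |
| logistic | $\log_2(1+e^{-x})$ | $(1-2^{-\psi})/\ln2$ | $(1-2^{-m\tau})/\ln2$ |
| binary logistic | $\log_2(1+2^{-x})$ | $1-2^{-\psi}$ | $1-2^{-m\tau}$ |
| Matsushita | $\sqrt{1+x^2}-x$ | $2\psi^2/(1+\psi^2)$ | $\min\{1,m\tau^2\}$ |

*Table 1: Lower bounds on the total weight while the risk exceeds $\tau$.*

In the first three rows, $f$ is increasing and concave with $f(0)=0$, hence subadditive, so $\sum_if(\psi(e_i))\ge f(m\tau)$. In the last row, use $f(z)\ge\min\{1,z^2\}$ and $\sum_i\psi(e_i)^2\ge m\tau^2$.

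Thus, even with normalized weights, the bound (2) holds for $\tau\ge1/(4m)$ with the squared loss, for $\tau\ge2/m$ with the logistic loss, and for $\tau\ge1/\sqrt m$ with Matsushita's loss.

## 4 Examples

Throughout this section, $C=1$.

### 4.1 The constant is optimal

Take $m$ even, all labels equal to $1$, and $k=1$. Place the observations in well-separated pairs. Each example is then the nearest neighbor of exactly one example, whether or not an example counts as its own neighbor, so $n_*=1$. Let $\psi(x)=(1-x/a)^2$ with $a>0$, so that $\omega=2/a^2$. Let WIC return the nearest neighbor of an example of largest weight.

Each of the first $m$ iterations moves one $e_i$ from $0$ to $a$, and its weight from $2/a$ to $0$. These iterations satisfy the WLA with $\vartheta=1/2$ and $\varrho=2/a$, which gives $T_0=(1-\tau)m$. The risk after $T\le m$ iterations is $1-T/m$. So, for $\tau\in[0,1]$, the risk is at most $\tau$ *if and only if* $T\ge T_0$.

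### 4.2 The uncorrected bound fails for normalized weights

In the same example, take $m=2$ and $a=8$. For every $k$ and every probability distribution on $\mathcal S$, the index returned covers mass at least $1/2$ and makes no error. The assumption of [1], read for probability distributions, thus holds with $\vartheta=\varrho=1/2$.

The optimal risk is $0$. For $k=1$ and $\tau=0$, formula (2) gives $T_0=1/2$, yet the risk after one iteration is $1/2$. Theorem 3 of [1] is therefore false under this reading. The step that fails is its Lemma 1, since here $|W^+-W^-|=1/4<2\vartheta\varrho$.

### 4.3 The endpoint must be excluded in Corollary 1

Take observations $0,1,3$ on the real line, with labels $1,1,-1$. Let $k=2$, each example counting as its own neighbor, and let $\psi(x)=(1-x)^2$. The vectors $\boldsymbol r$ for $j=1,2,3$ are
$$(1,1,0),\qquad(1,1,-1),\qquad(0,0,1).$$
The coefficients $(1,0,1)$ achieve risk $0$.

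Given a distribution $\boldsymbol p$, let WIC return $3$ if $p_3\ge1/3$, return $2$ if $p_3=0$, and return $1$ otherwise. For this $k$ and every $\boldsymbol p$, the normalized WLA holds with $\vartheta=1/2$ and $\varrho=1/3$.

For the squared loss, an iteration projects $\boldsymbol w$ orthogonally onto $\boldsymbol r^\perp$. The first one takes $(2,2,2)$ to $(2,2,0)$. From then on, the weights repeat the pattern
$$(u,u,0)\ \to\ (u/3,\,u/3,\,2u/3)\ \to\ (u/3,\,u/3,\,0).$$
The risk equals $\|\boldsymbol w\|_2^2/12$, so no finite number of iterations reaches $\tau=\inf\psi=0$.

## 5 Conclusion

The convergence rate of UNN for strongly smooth losses comes from two facts about a function of one variable. The weak learning assumption bounds its initial slope from below, and smoothness limits how fast that slope can vanish. The resulting triangle gives exactly the constant of [1], which cannot be improved. When coverage is measured with normalized weights, the same proof applies once the total weight is included in the bound.
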